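# Root-$n$ calibration of simultaneous confidence bands for the error distribution function in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The critical value of a simultaneous confidence band (SCB) for the distribution of regression errors depends on the error density, which can be estimated only at a nonparametric rate. The critical value itself is shown to be estimable at the parametric rate. The upper bounds hold up to logarithmic factors. They assume six moments, a mild positivity condition on the density, and residuals computed from an independent pilot fit. For a Lipschitz density and a pilot converging faster than $n^{-1/3}$, the ordinary plug-in critical value with bandwidth of order $n^{-1/3}$ has error $n^{-1/2}$. The coverage error of the SCB is also $n^{-1/2}$ once the pilot rate reaches $n^{-3/7}$. The threshold for root-$n$ estimation of the critical value is three quarters of a derivative of the density. Above it, an extrapolated plug-in attains the rate when the pilot is accurate enough. Below it, no estimator does, even if the errors are observed.

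*Keywords:* Boundary crossing; Confidence band; Coverage error; Error distribution; Residuals

## 1. Introduction

Suppose that the observations follow the random design regression model

$$Y_i=m(X_i)+Z_i,\tag{1}$$

where the pairs $(X_i,Z_i)$ are independent identically distributed (i.i.d.) copies of $(X,Z)$, and $Z$ is independent of $X$. The error has mean zero, variance $\sigma^2$, and an unknown cumulative distribution function (cdf) $F$ with density $f$.

The first-order theory for estimating $F$ is well established; see Akritas and Van Keilegom (2001) and Müller et al. (2004, 2009). In model (1), the normalized residual empirical distribution function (EDF) converges to the centered Gaussian process $G(z)$ with the covariance of $1(Z\le z)+f(z)Z$. A simultaneous confidence band (SCB) for $F$ therefore requires

$$D_F(t)=\mathbb P\Big\{\sup_z|G(z)|\le t\Big\},\qquad d_{1-\alpha}(F)=D_F^{-1}(1-\alpha).\tag{2}$$

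As with other empirical processes involving estimated parameters (Durbin, 1973), this law is not distribution free. It involves $f$, and a density with $\beta$ derivatives cannot be estimated at a point faster than $n^{-\beta/(2\beta+1)}$ (Stone, 1980). Concern about such slow rates led Neumeyer (2009) to recommend a smooth residual bootstrap. Neumeyer and Van Keilegom (2019) justified the nonsmooth bootstrap as well. Gu et al. (2021) instead simulated $G$ with a kernel estimator in place of $f$, and found this competitive in moderate and large samples and much faster. These papers prove consistency without a rate. Comparison inequalities based on the largest covariance error (Chernozhukov et al., 2015) would inherit the slow rate of the density estimator.

Our goal is to decide whether the slow rate is real. The benchmark is the infeasible Kolmogorov band computed from the true errors, whose limiting critical value gives coverage error of order $n^{-1/2}$ (see Pelz and Good, 1976). We use the following two-step procedure.

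**Step 1:** Compute any estimator $\hat m$ from a pilot sample. In Corollary 1, the pilot takes a vanishing fraction of the data.

**Step 2:** From the other $n$ observations, compute the centered residuals and their EDF,

$$\hat Z_j=Y_j-\hat m(X_j)-n^{-1}\sum_{i=1}^n\{Y_i-\hat m(X_i)\},\qquad \hat F_n(z)=n^{-1}\sum_{j=1}^n1(\hat Z_j\le z).\tag{3}$$

Under the assumptions of Section 2, and up to logarithmic factors, we obtain three results.

- For Lipschitz $f$, the plug-in rule of Gu et al. (2021), used with a smaller bandwidth than theirs, estimates $d_{1-\alpha}(F)$ at rate $n^{-1/2}$.
- For $1\le\beta\le5/4$, the resulting SCB has coverage error at most $n^{-1/2}+nr_n^{2\beta+3/2}$, where $r_n$ is the $L^2$ rate of the pilot.
- Root-$n$ estimation of $d_{1-\alpha}(F)$ is possible for every $\beta>3/4$ if the pilot is accurate enough. It is impossible for every $\beta<3/4$.

The main tool is an estimate for the probability that a conditioned Brownian bridge stays between two curves. Its second derivative with respect to the curves is controlled by the Hölder norm of order $1/4$. First derivatives for smooth boundaries were studied by Funaki and Ishitani (2007) and Borovkov and Downes (2010). We reach rough boundaries and higher derivatives by counting the places where a path nearly touches the boundary, an idea akin to the pivotal sites of Russo (1981). Strong approximation with estimated parameters goes back to Burke et al. (1979). Our bias correction is the generalized jackknife of Schucany et al. (1971), and the lower bound uses the random-sign alternatives familiar from Bickel and Ritov (1988).

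Section 2 states the results, Section 3 describes the computation, and Section 4 lists what remains open. The proofs are in the Appendix.

## 2. Calibration of the SCB based on EDF $\hat F_n(z)$

For $0<\theta\le1$, let

$$\|g\|_\theta=\|g\|_\infty+\sup_{u\ne u'}\frac{|g(u)-g(u')|}{|u-u'|^\theta},$$

and for $1<\theta\le2$ let $\|g\|_\theta=\|g\|_\infty+\|g'\|_{\theta-1}$. We write $a_n\sim b_n$ if $a_n/b_n$ has a finite positive limit, and $a_n\lesssim b_n$ if $a_n\le C(\log n)^Cb_n$ for large $n$. The level $\alpha\in(0,1)$ is fixed. Constants depend only on $\alpha$, the kernel, the bandwidth sequence and the constants in the assumptions, so all bounds are uniform in $F$.

The upper bounds use the following assumptions, with $3/4<\beta\le5/4$.

- (A1) *$F$ belongs to the class $\mathcal F_\beta$ of cdfs with $\mathrm EZ=0$, $\mathrm EZ^6\le C_0$, $\|f\|_\beta\le C_0$ and $f\ge C_0^{-1}\{F(1-F)\}^{C_0}$.*
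- (A2) *The pilot $\hat m$ is independent of the $n$ observations in (3). Let $\Delta$ be $\hat m(X)-m(X)$ minus its conditional mean given $\hat m$. With probability at least $1-C_0n^{-1/2}$,*
$$\mathrm E(\Delta^6\mid\hat m)\le C_0,\qquad \mathrm E(\Delta^2\mid\hat m)\le r_n^2(\log n)^{C_0},$$
*where $r_n=n^{-\kappa}$ and $\kappa>\max\{1/3,1/(2\beta+1)\}$.*
- (A3) *The kernel $K$ is a symmetric density supported on $[-1,1]$ with a Lipschitz derivative.*

The last inequality in (A1) holds, for some $C_0$, for every unimodal density with finite variance. All four error laws simulated by Gu et al. (2021) satisfy (A1) with $\beta=1$, and all but the beta law satisfy it with $\beta=5/4$. The design and the regression function enter only through (A2).

Let $T_n=\sqrt n\sup_z|\hat F_n(z)-F(z)|$.

**Theorem 1.** *Under Assumptions (A1) and (A2),*

$$\sup_t\big|\mathbb P(T_n\le t)-D_F(t)\big|\lesssim n^{-1/2}+nr_n^{2\beta+3/2}.$$

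To estimate $D_F$, put $K_H=H^{-1}K(\cdot/H)$ and $\hat f(z)=n^{-1}\sum_jK_H(z-\hat Z_j)$. With independent standard normal multipliers $\xi_j$, define

$$\hat G(z)=n^{-1/2}\sum_{j=1}^n\xi_j\big\{1(\hat Z_j\le z)-\hat F_n(z)+\hat f(z)\hat Z_j\big\}.\tag{4}$$

Its conditional covariance is the estimator of Gu et al. (2021), applied to the residuals (3). Let $\hat D_n$ be the conditional cdf of $\sup_z|\hat G(z)|$ given the data, and let $\hat d_{1-\alpha}$ be its $(1-\alpha)$ quantile.

**Theorem 2.** *Under Assumptions (A1)–(A3) with $\beta\ge1$ and $H\sim n^{-1/3}$, with probability at least $1-Cn^{-1/2}$,*

$$\sup_t|\hat D_n(t)-D_F(t)|+|\hat d_{1-\alpha}-d_{1-\alpha}(F)|\lesssim n^{-1/2}.$$

**Remark 1.** For Lipschitz $f$, the bias and standard deviation of $\hat f$ are bounded by multiples of $H$ and $(nH)^{-1/2}$. The proof shows that their effects on the critical value are only $H^{3/2}$ and $n^{-1/2}+(nH^{3/2})^{-1}$. These balance at $H\sim n^{-1/3}$, whereas Gu et al. (2021) require $H\sim n^{-\gamma}$ with $\gamma<3/16$.

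Theorems 1 and 2 give the main result on coverage.

**Theorem 3.** *Under the assumptions of Theorem 2, the probability that the SCB*

$$\big[\hat F_n(z)\pm\hat d_{1-\alpha}/\sqrt n\big]\cap[0,1],\qquad z\in\mathbb R,\tag{5}$$

*contains $F$ differs from $1-\alpha$ by at most $C(\log n)^C\big(n^{-1/2}+nr_n^{2\beta+3/2}\big)$.*

**Corollary 1.** *Assume (A1) with $\beta\ge1$, (A3) and $H\sim n^{-1/3}$. Let $X$ have a density on $[0,1]^p$ bounded away from zero and infinity, and let $m$ lie in a Hölder ball of order $s>p$. Let $\hat m$ be the local polynomial estimator of degree $\lceil s\rceil-1$, computed from $n_0=\lceil n/\log n\rceil$ pilot observations with a product biweight kernel and bandwidth $n_0^{-1/(2s+p)}$. Then Theorems 1–3 hold with $\kappa=s/(2s+p)$. For $p=1$, up to logarithmic factors, the coverage error of (5) is at most*

- *$n^{-2/5}$ if $s=2$ and $\beta=1$;*
- *$n^{-1/2}$ if $s=2$ and $\beta\ge9/8$, or if $s\ge3$ and $\beta=1$.*

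Since $n_0/n\to0$, this band has the same asymptotic width as the band built from all $n+n_0$ residuals.

For $3/4<\beta<1$, we add a bias correction. Take $H=n^{-1/(4\beta-1)}$ and a fixed integer $\nu\ge(4\beta-1)/(4\beta-3)$. Split the residuals into two halves, and subtract the mean of the first half from all of them. For $l=1,\dots,\nu$, form (4) from the first half, but compute $\hat f$ from the first $n_l=\lfloor n/(2l)\rfloor$ residuals of the second half. Call the resulting cdf $\hat D^{(l)}$, and set

$$\tilde D_n=\sum_{l=1}^\nu c_l\hat D^{(l)},\qquad c_l=\prod_{j\ne l}\frac{n_l}{n_l-n_j},\qquad \tilde d_{1-\alpha}=\inf\{t:\tilde D_n(t)\ge1-\alpha\}.\tag{6}$$

**Theorem 4.** *(i) Under Assumptions (A1)–(A3) with $3/4<\beta<1$, with probability at least $1-Cn^{-1/2}$,*

$$\sup_t|\tilde D_n(t)-D_F(t)|+|\tilde d_{1-\alpha}-d_{1-\alpha}(F)|\lesssim n^{-1/2}+r_n^{2\beta-1/2}.$$

*The coverage bound of Theorem 3 holds with $\tilde d_{1-\alpha}$ in place of $\hat d_{1-\alpha}$.*

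*(ii) Let $1/2<\beta<3/4$ and let $C_0$ be sufficiently large. There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check d}\ \sup_{F\in\mathcal F_\beta}\mathbb P\Big\{|\check d-d_{1-\alpha}(F)|\ge cn^{-(4\beta-1)/(4\beta+1)}\Big\}>0,$$

*where the infimum is over all estimators based on the true errors $Z_1,\dots,Z_n$.*

**Remark 2.** In part (i), the critical value has error $\lesssim n^{-1/2}$ when $\kappa\ge1/(4\beta-1)$, and so does the coverage when $\kappa\ge3/(4\beta+3)$. Both numbers are below $1/2$, so local polynomials qualify when $m$ is smooth enough. The exponent in part (ii) is below $1/2$. Since the classes are nested up to a change of $C_0$, root-$n$ estimation fails for every $\beta<3/4$. The threshold agrees with the value $2k+1/4$ of Bickel and Ritov (1988) for $\int\{f^{(k)}\}^2$, taken formally at $k=1/4$.

## 3. Implementation

The SCB (5) is computed as follows.

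(i) Fit $\hat m$ on the pilot sample, then compute and sort the residuals (3).

(ii) Evaluate $\hat f$ at the sorted residuals, using for instance the biweight kernel with $H$ proportional to $n^{-1/3}$.

(iii) Draw the multipliers and maximize $|\hat G|$ over the sorted residuals. With cumulative sums, one replication takes $O(n)$ operations.

(iv) Take the empirical $(1-\alpha)$ quantile of at least $n$ replications.

By Appendix A.3, $\hat f$ varies by $\lesssim1/n$ between neighboring residuals in the range that determines the maximum. The restriction in (iii) therefore preserves the bounds. By the Dvoretzky–Kiefer–Wolfowitz inequality, so does the Monte Carlo error in (iv). Linear interpolation of $\hat F_n$ changes it by at most $1/n$, and gives a continuous band with the same guarantee.

## 4. Concluding remarks

Under (A1)–(A3) and with a sufficiently accurate pilot, estimating the error density costs only logarithmic factors in the calibration of the SCB. For Lipschitz densities, this needs neither a bootstrap nor a bias correction.

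Our proofs use residuals from an independent pilot. They do not cover in-sample residuals or the kernel-smoothed center of Gu et al. (2021). The lower bound concerns the critical value, and we do not claim that the coverage bound is optimal. The case $\beta=3/4$, the exact minimax rate below it, and the powers of $\log n$ remain open.

## Appendix

Put $L=(\log n)^2$ and $\bar\beta=\min(\beta,1)$. We write $\tilde O(b)$ for a quantity whose absolute value is $\lesssim b$. An event or a number is *negligible* if its probability or size is $O(e^{-cL^2})$. A union of polynomially many negligible events is negligible.

We condition throughout on a pilot satisfying the bounds in (A2), and write $r=r_n$. Then $\hat Z_j=e_j-\bar e$, where the $e_j$ are i.i.d. copies of $Z-\Delta$. They have mean zero, bounded sixth moment, cdf $F_\Delta(z)=\mathrm EF(z+\Delta)$, density $f_\Delta$ and quantile function $Q_\Delta$.

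### A.1. Preliminaries

Let $B$ be a Brownian bridge, $Q=F^{-1}$ and $N=\int_0^1Q\,dB$, so that $G(z)=B\{F(z)\}+f(z)N$. Define

$$B^\circ(u)=B(u)-\frac N{\sigma^2}\int_0^uQ,\qquad h_0(u)=\frac1{\sigma^2}\int_0^uQ+f\{Q(u)\}.$$

Then $B^\circ$ is independent of $N$, and $G\circ Q=B^\circ+Nh_0$.

Put $q=L^{-10}$, $I_j=[jq,1-jq]$ and $I=I_5$. By (A1), $\sigma$ is bounded away from zero, $Q'\ge1/C_0$, and $|Q|+Q'\lesssim1$ on $I_1$. Hölder continuity of order $3/4$ gives $f\le C\{F(1-F)\}^{3/7}$. Hence $\|h_0\|_{\bar\beta}\lesssim1$ on $I_1$, and $|h_0|\le L^{-4}$ outside $I_8$. Off a negligible event, $|N|\le L$, and $|B|+|B^\circ|\le L^{-2}$ outside $I_8$.

Write $\|\cdot\|_I$ for the supremum norm on $I$, and $\mathrm E_N$ for expectation over $N$ restricted to $|N|\le L$. For $t\ge1/L$, up to a negligible term,

$$D_F(t)=\mathrm E_N\psi_t(Nh_0),\qquad\text{where}\quad\psi_t(h)=\mathbb P(\|B^\circ+h\|_I\le t).\tag{A.1}$$

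For $[a,b]\subset I_1$, let $\mathbb W$ be Wiener measure on $C[a,b]$ with Lebesgue measure as initial distribution. Let $\mu_-$ and $\mu_+$ be the averages of $Q$ over $[0,a]$ and $[b,1]$. Given $B=x$ on $[a,b]$, the variable $N$ is normal with mean and variance

$$\mathcal Lx=\mu_-x(a)+\int_a^bQ\,dx-\mu_+x(b),\qquad \tau^2=\int_0^a(Q-\mu_-)^2+\int_b^1(Q-\mu_+)^2\ge cq^3.$$

Let $p_v$ be the $N(0,v)$ density. Since $B^\circ$ has the law of $B$ given $N=0$, its density with respect to $\mathbb W$ is

$$\varrho(x)=2\pi\sigma\,p_a\{x(a)\}\,p_{1-b}\{x(b)\}\,p_{\tau^2}(\mathcal Lx)\lesssim1.\tag{A.2}$$

By (A.2), Anderson's inequality and the Brownian small ball bound, $\psi_{2/L}(h)$ is negligible for every $h$. All Gaussian suprema below exceed $L^2$ with negligible probability. By monotonicity of cdfs, it thus suffices to treat $1/L\le t\le L^2$, and we often omit the subscript $t$.

Fix $\theta\in(1/2,3/4]$, as close to $1/2$ as needed. Call $h$ *admissible* if $\|h\|_\theta\lesssim1$ on $I_4$ and $|h|\le L^{-2}$ outside $I_6$. Choose $\delta\le q/100$, a negative power of $L$, so small that

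$$|h(u)-h(u')|\le L^{-2}|u-u'|^{1/2}\quad\text{whenever } |u-u'|\le\delta.$$

Put $v_*=\delta L^{-3}$ and $W=B^\circ+h$, and let $A$ be an arbitrarily large fixed number. Off a negligible event, the oscillation of $W$ on every interval of length $v\in[n^{-A},\delta]$ is at most $L\sqrt v$. For a fixed $C_1\ge2$, define the near-contact events

$$E_u(v)=\{\|W\|_I\le t+\eta_v,\ |W(u)|\ge t-\eta_v\},\qquad\eta_v=C_1L\sqrt v,\quad u\in I_4.$$

**Lemma A.1.** *Let $h$ be admissible and $n^{-A}\le v\le v_*$. Then $\mathbb P\{E_u(v)\}\lesssim v^{3/2}$. Off a negligible event, $E_u(v)$ occurs for only $\tilde O(1)$ points $u\in v\mathbb Z$. Moreover, for all $t'$ and $\tilde h$,*

$$|\psi_{t'}(\tilde h)-\psi_t(h)|\lesssim|t'-t|+\|\tilde h-h\|_I+n^{-A/2}.\tag{A.3}$$

**Proof.** If $u\notin I_6$, the event $E_u(v)$ is negligible. Let $u\in I_6$, and consider the case $W(u)\ge t-\eta_v$; the other sign is treated alike. Then $B^\circ(u)$ lies in a fixed interval of length $2\eta_v$, and

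$$B^\circ(u\pm s)-B^\circ(u)\le2\eta_v+L^{-2}\sqrt s,\qquad0\le s\le\delta.$$

Under $\mathbb W$, the value at $u$ has Lebesgue distribution, and the two increment processes are independent Brownian motions. The curve $L^{-2}(\sqrt{s+v}-\sqrt v)$ has squared Cameron–Martin norm at most $L^{-3}$. Subtracting it therefore changes a probability by at most a constant factor and a negligible term. By the reflection principle, a Brownian motion stays below $3\eta_v$ on $[0,\delta]$ with probability $O(\eta_v/\sqrt\delta)$. Now (A.2) gives $\mathbb P\{E_u(v)\}\lesssim\eta_v^3/\delta\lesssim v^{3/2}$.

For the count, work under $\mathbb W$ on $I_1$ with the starting value restricted to $[-1,1]$. Suppose that $|W(u)|\ge t-\eta_v$ at a grid point of $I_6$. Given the past, the probability that $|W(u+\eta_v^2)|>t+\eta_v$ is then at least some $c>0$. Hence the chance of $L^2$ successive such points, spaced at least $\eta_v^2$ apart, without an exceedance is $O\{(1-c)^{L^2}\}$. Otherwise the count is at most $L^2(1+\eta_v^2/v)\lesssim1$. Again (A.2) transfers this to $B^\circ$.

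Finally, $|\|W\|_I-t|\le\sqrt v$ implies $E_u(v)$ for some $u\in v\mathbb Z$, off a negligible event. It therefore has probability $\tilde O(\sqrt v)$. Take $\sqrt v$ equal to the right side of (A.3); if this makes $v>v_*$, then (A.3) is trivial. □

For Lipschitz $g$, let $|g|_v=\|g\|_\infty+v\|g'\|_\infty$. By the Cameron–Martin formula, $\psi$ has derivatives of all orders in Lipschitz directions.

**Lemma A.2.** *Let $h$ be admissible, let $k\ge1$ be fixed, and let $n^{-A}\le v_1\le v\le1$ and $v_2=\dots=v_k=v$. If $g_1$ vanishes outside an interval of length $\ell\le1$, then*

$$\big|\psi^{(k)}(h)[g_1,\dots,g_k]\big|\lesssim(\ell+v_1)\,v^{-(k-1)/2}\prod_{i=1}^k|g_i|_{v_i}.$$

**Proof.** Replacing $v_i$ by $\min(v_i,v_*)$ costs only logarithms, so assume $v\le v_*$ and $|g_i|_{v_i}=1$. Use the tent partition of unity on the grid $v_i\mathbb Z$ to write $g_i$ on $I$ as a sum of bumps. Choose one bump $\gamma_i$ for each $i$. It vanishes outside an interval $J_i=(u_i-v_i,u_i+v_i)$ that meets $I$.

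By (A.2) on $I_1$, the squared Cameron–Martin norm of $\gamma_i$ is $\int\gamma_i'^2+\tau^{-2}(\int\gamma_i\,dQ)^2\lesssim1/v_i$. For every bounded functional $\Phi$,

$$\partial_{s_1}\cdots\partial_{s_k}\mathrm E\,\Phi\Big(W+\sum_is_i\gamma_i\Big)\Big|_{s=0}=\mathrm E\{\Phi(W)\Pi\},$$

where $\Pi$ is the Wick product of the Gaussian scores of the $k$ shifts. Thus $|\Pi|\lesssim\prod_iv_i^{-1/2}$ off a negligible event, and the same bound holds in $L^2$. Also, $\mathrm E\{\Phi(W)\Pi\}=0$ whenever $\Phi$ is unchanged by adding multiples of one of the $\gamma_i$.

In computing $\psi^{(k)}(h)[\gamma_1,\dots,\gamma_k]$, we may therefore use

$$\Phi=1(\|W\|_I\le t)-1(\|W\|_{I\setminus J_1}\le t).$$

Off a negligible event, $\Phi\ne0$ implies $E_{u_1}(v_1)$.

Now let $J$ be a connected component of $\bigcup_iJ_i$ that does not contain $J_1$. Its length is at most $2kv$, and all the bumps vanish at its left endpoint $u_J$. On the event $|W(u_J)|<t-L\sqrt{2kv}$, the constraint on $J$ holds automatically, off a negligible event. Deleting that constraint gives a functional unchanged by the bumps in $J$, which contributes zero. So we may multiply $\Phi$ by $1\{|W(u_J)|\ge t-L\sqrt{2kv}\}$, and we do this successively for all such components.

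If the resulting functional is nonzero and $C_1$ is large enough, the oscillation bound shows that every $E_{u_i}(v_i)$ occurs. Up to a negligible term,

$$\big|\psi^{(k)}(h)[\gamma_1,\dots,\gamma_k]\big|\lesssim v_1^{-1/2}v^{-(k-1)/2}\,\mathbb P\Big\{\bigcap_iE_{u_i}(v_i)\Big\}.$$

By Lemma A.1, these probabilities sum over $u_2,\dots,u_k$ to $\tilde O(v_1^{3/2})$. There are $O(1+\ell/v_1)$ choices of $u_1$. □

Write $\mathcal A_vg(u)=v^{-1}\int_u^{u+v}g$ and $\mathcal S_vg(u)=g(u+v)$. In the applications below, every function entering $\psi$ is tacitly replaced by its image under $\mathcal A_{n^{-4}}^2$. This linear operation does not increase the norms we use. By (A.3), it changes $\psi$ at an admissible argument by $\tilde O(1/n)$. We may thus assume that all functions and their first two derivatives are bounded by a power of $n$.

**Lemma A.3.** *Let $h$ be admissible, and let $g,\tilde g$ be defined on $I_3$.*

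*(i) One has $|\psi''(h)[g,\tilde g]|\lesssim\|g\|_{1/4}\|\tilde g\|_{1/4}+n^{-1}$. Hence, if $h+g$ is also admissible,*

$$|\psi(h+g)-\psi(h)-\psi'(h)[g]|\lesssim\|g\|_{1/4}^2+n^{-1}.\tag{A.4}$$

*(ii) If $h=yh_0$ with $|y|\le L$, then, with $J$ ranging over subintervals of $I_3$,*

$$|\psi'(h)[g]|\lesssim n^{-1}+\sup_J|J|^{\bar\beta-3/2}\Big|\int_Jg\Big|.$$

**Proof.** Let $v$ run over the dyadic numbers from a small power $v_0$ of $n$ up to $\bar v\in[q/200,q/100]$. Since $\mathcal A_v-\mathcal A_{2v}=\frac12(1-\mathcal S_v)\mathcal A_v$,

$$\mathcal A_{v_0}^2g=\mathcal A_{\bar v}^2g+\sum_{v_0\le v<\bar v}(1-\mathcal S_v)k_v,\qquad k_v=\tfrac12\mathcal A_v(\mathcal A_v+\mathcal A_{2v})g.\tag{A.5}$$

The remainder $g-\mathcal A_{v_0}^2g$ has $C^1$ norm below any prescribed power of $n$, so it contributes $O(1/n)$. The sum has $O(\log n)$ terms.

(i) The term at scale $v$ in (A.5) has norm $|\cdot|_v\lesssim v^{1/4}\|g\|_{1/4}$. By Lemma A.2, a pair of scales $v'\le v$ contributes at most $\tilde O\{v^{-1/2}(vv')^{1/4}\}\|g\|_{1/4}\|\tilde g\|_{1/4}$, and $v^{-1/2}(vv')^{1/4}\le1$. Taylor's formula gives (A.4).

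(ii) Since $|k_v|_v+|\mathcal A_v^2g|_v\le C\|\mathcal A_vg\|_\infty$, Lemma A.2 handles the first term of (A.5). It remains to show that

$$|\psi'(h)[k-\mathcal S_vk]|\lesssim v^{\bar\beta-1/2}|k|_v+n^{-1}.\tag{A.6}$$

Lemma A.2 also gives this when $1/v\lesssim1$, so we may take $v$ below any fixed negative power of $L$.

Compare (A.2) on $I_4$ and on $I_4+v$. The quantities $a,b,\mu_\pm,\tau^2$ change by $\tilde O(v)$. Under either law, $\int(\mathcal S_vQ-Q)\,dx$ is centered Gaussian with standard deviation $\tilde O(v)$. Hence the density ratio of $\mathcal S_vB^\circ$ to $B^\circ$ on $I_4$ is $1+\tilde O(v)$, off an event negligible under both laws.

Write $\psi(h+\lambda k)-\psi(h)$ as the expectation of a difference of indicators, and shift time by $v$. Replacing $I-v$ by $I$ has negligible effect, because the paths are small near the endpoints. By (A.3), the indicators differ with probability $\tilde O(\lambda\|k\|_\infty+n^{-A/2})$. The change of measure therefore gives

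$$\psi(h+\lambda k)-\psi(h)=\psi(\mathcal S_vh+\lambda\mathcal S_vk)-\psi(\mathcal S_vh)+\tilde O(v\lambda\|k\|_\infty+n^{-A/2}).$$

Take $\lambda$ to be a sufficiently small power of $n$, and then $A$ large. This yields

$$\psi'(h)[k]=\psi'(\mathcal S_vh)[\mathcal S_vk]+\tilde O(v\|k\|_\infty+n^{-1}).$$

By part (i), replacing $\mathcal S_vh$ by $h$ on the right costs $\tilde O(\|\mathcal S_vh-h\|_{1/4}\|k\|_{1/4}+n^{-1})$. The two norms are $\lesssim v^{\bar\beta-1/4}$ and $\lesssim v^{-1/4}|k|_v$, which proves (A.6). □

The next lemma controls the effect of smoothing $f$ or slightly displacing its argument.

**Lemma A.4.** *Let $U(u)=u+\varepsilon(u)$ on $I_3$, with $\|\varepsilon'\|_\infty\lesssim1$ and $\|\varepsilon\|_{1/4}\lesssim n^{-1/2}$. Let $\xi$ be a random variable with $\mathrm E\xi=0$ and $\mathrm E\xi^2\lesssim w^2$, where $n^{-1/2}\le w\le1$. Put $g=\mathrm Ef(Q\circ U+\xi)-f\circ Q$. Then $\|g\|_{\bar\beta}\lesssim1$, $\|g\|_\infty\lesssim w^{\bar\beta}$, and for $|y|\le L$,*

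$$\|g\|_{1/4}^2+|\psi'(yh_0)[g]|\lesssim n^{-1/2}+w^{2\bar\beta-1/2}.$$

**Proof.** The first two bounds follow from Hölder continuity of $f$. Interpolation between them gives $\|g\|_{1/4}\lesssim w^{\bar\beta-1/4}$. In Lemma A.3(ii), intervals shorter than $w$ are handled by the bound on $\|g\|_\infty$.

Let $J$ have length $v\ge w$, and put $\chi=\mathrm Ef(Q+\xi)$, so that $g=(\chi\circ U-\chi)+(\chi-f\circ Q)$. For the first part, subtract a constant from $\chi$ so that $\chi\circ U$ vanishes at a point of $J$. Then

$$\int_J(\chi\circ U-\chi)=\Big(\int_J\chi(U)\,dU-\int_J\chi\Big)-\int_J\chi(U)\,d\varepsilon.$$

The bracket consists of two endpoint terms of size $\tilde O(n^{-1/2}v^{\bar\beta})$. Because $\bar\beta+1/4>1$, the inequality of Young (1936) bounds the last integral by $C\|\chi\circ U\|_{\bar\beta}\|\varepsilon\|_{1/4}v^{\bar\beta+1/4}$.

The second part has integral $\int_{Q(J)}fR'$, where $R=\mathrm EF(\cdot+\xi)-F$. Since $\mathrm E\xi=0$, we have $|R|\lesssim w^{1+\bar\beta}$ and $|R'|\lesssim w^{\bar\beta}$. Replace $f$ by $\mathcal A_wf$, which differs from it by $O(w^{\bar\beta})$ and has derivative $O(w^{\bar\beta-1})$, and integrate by parts. Altogether,

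$$\Big|\int_Jg\Big|\lesssim n^{-1/2}v^{\bar\beta}+w^{1+\bar\beta}+vw^{2\bar\beta}.$$

Multiply by $v^{\bar\beta-3/2}$, and use $w\le v\le1$ and $\bar\beta>3/4$. □

We next record the effect of the pilot. For $1/4\le\theta'\le3/4$, (A1) gives $\|f(\cdot+s)-f\|_{\theta'}\le C|s|^{\beta-\theta'}$. Since $\mathrm E\Delta=0$,

$$F_\Delta-F=\mathrm E\,\Delta\int_0^1\{f(\cdot+x\Delta)-f\}\,dx.$$

As $1+\beta-\theta'\le2$, it follows that $\|F_\Delta-F\|_{\theta'}\lesssim r^{1+\beta-\theta'}$. Also $\|f_\Delta-f\|_\infty\lesssim r^{3/4}$, so $Q_\Delta'\lesssim1$ on $I_2$. By the condition on $\kappa$, the function $b_n=\sqrt n(F_\Delta-F)\circ Q_\Delta$ satisfies, on $I_2$,

$$\|b_n\|_{1/4}\lesssim\sqrt n\,r^{\beta+3/4}\le n^{-c},\qquad\|b_n\|_\theta\lesssim1.\tag{A.7}$$

**Lemma A.5.** *Let $Q^\dagger$ be $Q_\Delta$ or the quantile function of $\hat F_n$. In the latter case, exclude an event of probability $O(n^{-1/2})$. Then $(B|_{I_3},\int Q^\dagger dB)$ has the law of $(B|_{I_3},N^\dagger)$ for a variable $N^\dagger$ with $|N^\dagger-N|\lesssim n^{-1/2}$ off a negligible event.*

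**Proof.** Given $B|_{I_3}$, both integrals are normal, with means $\mathcal LB$ and $\mathcal L^\dagger B$, say. Represent them using the same independent standard normal variable. Since $\tau^2=\sigma^2-\operatorname{var}(\mathcal LB)\ge cq^3$ and both quantile functions integrate to zero, it suffices to show that

$$\sup_{I_3}|Q^\dagger-Q|+\Big|\int_0^{3q}(Q^\dagger-Q)\Big|+\Big|\int_0^1(Q^{\dagger2}-Q^2)\Big|\lesssim n^{-1/2}.$$

For the middle term, use $\int_0^aQ=\max_z\{az-\mathrm E(z-Z)_+\}$, whose maximizer is $Q(a)$.

For $Q_\Delta$, the first term is controlled by (A.7). The others are $\tilde O(r^2)$, because $\mathrm E\Delta=0$ and $f$ is bounded.

For the sample, the EDF of the $e_j$ is within $L/\sqrt n$ of $F_\Delta$ off a negligible event. The variables $e_j$, $(-e_j)_+$ and $e_j^2$ have bounded third moments. By the inequality of Fuk and Nagaev (1971), their averages are within $L/\sqrt n$ of their means with probability $1-O(n^{-1/2})$. Integrating the EDF bound extends this to $(z-e_j)_+$ for $|z|\lesssim1$, with error $\tilde O(n^{-1/2})$. □

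### A.2. Proof of Theorem 1

Let $\mathbb B_n$ be the empirical process of the uniform variables $U_j=F_\Delta(e_j)$. Then

$$T_n=\sup_z\big|\mathbb B_n\{F_\Delta(z)\}+\sqrt n\{F_\Delta(z)-F(z-\bar e)\}\big|.$$

With probability $1-O(n^{-1/2})$, we have $|\sqrt n\bar e|\le L$, and the supremum over $F_\Delta(z)\notin I$ is below $1/L$.

*Step 1: Coupling.* We use two published results.

- A uniform empirical process of size $k$ can be coupled to a Brownian bridge within $(C\log k+x)/\sqrt k$, with probability at least $1-Ce^{-cx}$ (Komlós et al., 1975).
- A normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^3$, with identity covariance and third absolute moment $\rho$, is within Prokhorov distance $C\rho/\sqrt n$ of the standard normal law (Yurinskii, 1975).

Let $\mu=\mathrm E(e_j\mid U_j\in I_3)$. Let $V$ be $n^{-1/2}$ times the centered sum of the vectors

$$\big(1(U_j<3q),\ 1(U_j>1-3q),\ (e_j-\mu)1(U_j\notin I_3)\big).$$

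Since $f_\Delta$ is bounded, the inverse of their covariance matrix has norm $\tilde O(1)$. Given the observations outside $I_3$, the other $n'$ are uniform on $I_3$. Let $\mathbb B'$ be their empirical process on the time scale $u'=(u-3q)/(1-6q)$. For $u\in I_3$,

$$\mathbb B_n(u)=V_1-u'(V_1+V_2)+\sqrt{n'/n}\,\mathbb B'(u'),\qquad \sqrt n\bar e=V_3-\sqrt{n'/n}\int_{I_3}\mathbb B'(u')\,dQ_\Delta(u).$$

Replace $V$ by a Gaussian vector, using Strassen's coupling theorem, and $\mathbb B'$ by an independent bridge. Replace $n'/n$ by its mean. The resulting Gaussian pair has the same covariance as $(\mathbb B_n,\sqrt n\bar e)$. Together with Lemma A.5, this gives a coupling with

$$\|\mathbb B_n-B\|_I+|\sqrt n\bar e-N|\lesssim n^{-1/2}$$

outside an event of probability $\tilde O(n^{-1/2})$.

*Step 2: Expansion.* By Step 1 and (A.3),

$$\mathbb P(T_n\le t)=\mathrm E_N\psi_t(Nh_0+b_n+Ng_N)+\tilde O(n^{-1/2}),$$

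where

$$g_y=\int_0^1f(Q_\Delta-xy/\sqrt n)\,dx-f\circ Q.$$

For each $x$, apply Lemma A.4 with $\xi=0$, $w=n^{-1/2}$ and $U=F(Q_\Delta-xy/\sqrt n)$. Its hypotheses follow from (A.7) and $\|F(\cdot-s)-F\|_{1/4}\le C|s|$. Averaging over $x$ and using $\bar\beta>3/4$, we get

$$\|g_y\|_{1/4}^2+|\psi'(yh_0)[g_y]|\lesssim n^{-1/2}.$$

Lemma A.4 and (A.7) also show that the argument of $\psi_t$ is admissible. So (A.1) and (A.4) give

$$\mathbb P(T_n\le t)-D_F(t)=\mathrm E_N\psi_t'(Nh_0)[b_n]+\tilde O\big(n^{-1/2}+\|b_n\|_{1/4}^2\big).$$

Since $\psi_t$ is even and $N$ is symmetric, the first term is zero. The bound (A.7) completes the proof. □

### A.3. Proofs of Theorems 2 and 3 and Corollary 1

We first allow any $H\sim n^{-a}$ with $1/3\le a<1/2$. Put $\tilde f(z)=n^{-1}\sum_jK_H(z-e_j)$. Its mean is $\mathrm Ef(z+\xi)$, where $\xi$ is the sum of $\Delta$ and an independent variable with density $K_H$.

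By Bernstein's inequality, off a negligible event, $\mathbb B_n$ oscillates by $\tilde O(\sqrt v)$ on all intervals of length $v\ge1/n$. Integration by parts then gives

$$|\tilde f-\mathrm E\tilde f|_H\lesssim(nH)^{-1/2}.\tag{A.8}$$

In particular, $\|\tilde f\|_\theta\lesssim1$ when $\theta$ is close enough to $1/2$.

Let $\tilde Q$ interpolate linearly the points $(i/n,e_{(i)})$. The same oscillation bound and (A.7) show that $\tilde Q'\lesssim1$ on $I_3$, and that $U=F\circ\tilde Q$ satisfies the hypotheses of Lemma A.4.

Given the data, $\hat G(z)$ has the law of $B\{\hat F_n(z)\}+\hat f(z)\int\hat F_n^{-1}dB$, and $\hat f(z)=\tilde f(z+\bar e)$. The supremum over $\hat F_n(z)\notin I$ is below $1/L$ off a negligible event. On the rest, substitute $z+\bar e=\tilde Q(u)$, so that $|\hat F_n(z)-u|\le1/n$. The modulus of continuity of $B$, Lemma A.5 and (A.3) give, with probability $1-O(n^{-1/2})$ and uniformly in $t$,

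$$\hat D_n(t)=\mathrm E_N\psi_t\big\{Nh_0+N(\tilde f\circ\tilde Q-f\circ Q)\big\}+\tilde O(n^{-1/2}).\tag{A.9}$$

**Proof of Theorem 2.** Now $\bar\beta=1$ and $H\sim n^{-1/3}$, so (A.8) gives $\|\tilde f'\|_\infty\lesssim1$. We may therefore replace $\tilde Q$ by $Q$ in (A.9). Write

$$(\tilde f-f)\circ Q=g_1+g_2,\qquad g_1=(\mathrm E\tilde f-f)\circ Q,\quad g_2=(\tilde f-\mathrm E\tilde f)\circ Q.$$

Apply (A.4). By Lemma A.4 with $\varepsilon=0$ and $w=H+r$, the contribution of $g_1$ is $\tilde O(n^{-1/2})$. By (A.8), $\|g_2\|_{1/4}^2\lesssim(nH^{3/2})^{-1}\lesssim n^{-1/2}$. The remaining linear term is

$$n^{-1}\sum_{j=1}^n\{\rho_t(e_j)-\mathrm E\rho_t(e_j)\},\qquad\rho_t(e)=\mathrm E_N\,N\psi_t'(Nh_0)[K_H(Q-e)].$$

The function $K_H(Q-e)$ has support of length $O(H)$, and its norm $|\cdot|_H$ is $\tilde O(1/H)$. Lemma A.2 with $k=1$ gives $|\rho_t|\lesssim1$. By Hoeffding's inequality, the linear term is $\tilde O(n^{-1/2})$ off a negligible event. This holds simultaneously on a grid of values of $t$ with mesh $n^{-1/2}$. Monotonicity and (A.3) extend the bound on $\hat D_n-D_F$ to all $t$.

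Gaussian measures are log-concave (Borell, 1974), so $\log D_F$ is concave on $(0,\infty)$. Since $\mathrm E\sup|G|\le C$, the derivative of $D_F$ is bounded below between its quantiles of orders $(1-\alpha)/2$ and $1-\alpha/2$. The bound for $\hat d_{1-\alpha}$ follows. □

**Proof of Theorem 3.** By Theorem 2, there is a deterministic $\delta_n\lesssim n^{-1/2}$ such that

$$d_{1-\alpha-\delta_n}(F)\le\hat d_{1-\alpha}\le d_{1-\alpha+\delta_n}(F)$$

with probability $1-O(n^{-1/2})$. The band contains $F$ exactly when $T_n\le\hat d_{1-\alpha}$. Apply Theorem 1 at the two deterministic endpoints. □

**Proof of Corollary 1.** With probability $1-O(n^{-1/2})$, all pilot errors are at most $n^{1/4}$ in absolute value. Truncation at this level changes their mean by $O(n^{-5/4})$. Each smoothing window contains $\tilde O(n^{2\kappa})$ points, and $\kappa>1/4$. Bernstein's inequality and the usual bias bound for local polynomials (Stone, 1982) therefore give $\|\hat m-m\|_\infty\lesssim n^{-\kappa}$ with probability $1-O(n^{-1/2})$. This is (A2). □

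### A.4. Proof of Theorem 4(i)

Condition on the first half of the residuals, which determines $\tilde Q$. Let $\tilde f_l$ be the kernel estimator from $n_l$ of the $e_j$ in the second half, and put

$$h_1=h_0+(\mathrm E\tilde f_l)\circ\tilde Q-f\circ Q,\qquad g_l=(\tilde f_l-\mathrm E\tilde f_l)\circ\tilde Q.$$

The function $h_1$ does not depend on $l$. The argument for (A.9) gives $\hat D^{(l)}(t)=\Xi_l+\tilde O(n^{-1/2})$, where $\Xi_l=\mathrm E_N\psi_t(Nh_1+Ng_l)$. Lemma A.4 and (A.4), with $w=H+r$ and $H^{2\beta-1/2}=n^{-1/2}$, give

$$\mathrm E_N\psi_t(Nh_1)=D_F(t)+\tilde O(n^{-1/2}+r^{2\beta-1/2}).\tag{A.10}$$

Expand $\Xi_l$ in $g_l$ to order $\nu$. By Lemma A.2 and (A.8), off a negligible event the remainder is

$$\tilde O\{H^{1/2}(nH^2)^{-(\nu+1)/2}\}=\tilde O(n^{-1/2}).$$

On that event it is bounded by a power of $n$.

Now $g_l$ is the average of $n_l$ i.i.d. centered functions. For $k\ge1$, the expectation of a fixed $k$-linear form at $(g_l,\dots,g_l)$ is therefore a polynomial in $1/n_l$, of degree at most $k-1$ and without constant term. The $c_l$ are bounded, and they are the Lagrange weights for extrapolating from the nodes $1/n_l$ to zero. Hence

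$$\sum_lc_l\mathrm E\,\Xi_l=\mathrm E_N\psi_t(Nh_1)+\tilde O(n^{-1/2}).\tag{A.11}$$

Replacing one observation changes $g_l$ by two bumps. Each has support of length $\tilde O(H)$ and norm $|\cdot|_H\lesssim1/(nH)$. By Lemma A.2, $\Xi_l\in[0,1]$ then changes by $\tilde O(1/n)$ off a negligible event. Its Doob martingale differences thus have $L^{\log n}$ norm $\tilde O(1/n)$. The Burkholder and Markov inequalities give $|\Xi_l-\mathrm E\,\Xi_l|\lesssim n^{-1/2}$ with probability $1-O(n^{-2})$.

Combine this with (A.10) and (A.11) on a grid of values of $t$, and extend to all $t$ by (A.3). The statements on the critical value and the coverage follow as in Appendix A.3, since $r^{2\beta-1/2}\le n^{-1/2}+nr^{2\beta+3/2}$. □

### A.5. Proof of Theorem 4(ii)

Let $J_0=[1/4,3/4]$. Take a smooth symmetric unimodal density $f_0$ with normal tails that is constant on $F_0^{-1}(J_0)$. The notation of Appendix A.1 now refers to $F_0$. Put $W=B+Nf_0\circ Q$ on $[0,1]$ and $t=d_{1-\alpha}(F_0)$.

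Choose a smooth $\gamma$ supported in $(0,1)$ with $\int\gamma=\int u\gamma(u)\,du=0$ and $\int\gamma'^2=1$. Divide $J_0$ into cells $(u_j,u_j+w)$, where $w\sim n^{-2/(4\beta+1)}$. For independent random signs $\omega_j$ and $a=c_0w^\beta$, define

$$\gamma_j(u)=\gamma\{(u-u_j)/w\},\qquad g_\omega=a\sum_j\omega_j\gamma_j,\qquad f_\omega=f_0+g_\omega\circ F_0.$$

Then $F_\omega\in\mathcal F_\beta$. The chi-square divergence of the mixture of the $f_\omega^{\otimes n}$ from $f_0^{\otimes n}$ is at most $\exp(Cn^2a^4w)-1$, which is small when $c_0$ is small. By Le Cam's two-point argument, it suffices to prove that

$$d_{1-\alpha}(F_\omega)\ge t+ca^2w^{-1/2}\tag{A.12}$$

with probability tending to one over $\omega$. Note that $a^2w^{-1/2}\sim n^{-(4\beta-1)/(4\beta+1)}$.

*Step 1: Reduction.* The difference $F_\omega-F_0$ is $O(aw)$ and vanishes outside $Q(J_0)$. Hence $f_\omega\circ F_\omega^{-1}=f_0\circ Q+g_\omega+O(a^2)$, and $\int(F_\omega^{-1}-Q)\,dB$ has standard deviation $O(aw)=O(a^2)$. Put $D_\omega(t)=\mathbb P(\|W+Ng_\omega\|_\infty\le t)$. The cdfs $D_\omega$ and $D_{F_\omega}$ are log-concave and converge to $D_{F_0}$, so they are uniformly Lipschitz near $t$. Thus $D_{F_\omega}(t)=D_\omega(t)+\tilde O(a^2)$.

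Since $\beta>1/2$, the functions $y(h_0+g_\omega)$ with $|y|\le L$ are admissible for $\theta\le\beta$. By Lemma A.2, changing one sign changes $D_\omega(t)$ by $\tilde O(aw)$. By the Efron–Stein inequality, its standard deviation over $\omega$ is $\tilde O(a\sqrt w)=o(a^2w^{-1/2})$. So (A.12) will follow from

$$\mathrm E_\omega D_\omega(t)\le D_{F_0}(t)-ca^2w^{-1/2}.\tag{A.13}$$

*Step 2: Passage to a maximum.* Fix a smooth function $k$ with compact support in $(0,1)$, equal to one on $J_0$, and such that $\int k\,dQ=0$. Write $W=W^*+\zeta k$, where $\zeta=\int k'dB/\int k'^2$. Then $\zeta$ is independent of $(W^*,N)$. Let $\phi$ be its normal density.

The values of $\zeta$ for which $\|W+Ng_\omega\|_\infty\le t$ form an interval $[\zeta_-^\omega,\zeta_+^\omega]$, which may be empty. Its upper end is an infimum, and its lower end a supremum, of affine functions of $W^*+Ng_\omega$. We set the upper end to $-\infty$ if the constraint fails where $k=0$. Write $\zeta_\pm$ for the ends when $g_\omega$ is replaced by zero. Then $|\zeta_\pm^\omega-\zeta_\pm|\le Ca|N|$ when they are finite, and Jensen's inequality gives $\mathrm E_\omega\zeta_+^\omega\le\zeta_+$ and $\mathrm E_\omega\zeta_-^\omega\ge\zeta_-$.

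Take a small fixed $\eta>0$ and a smooth function $x_*$ supported in $J_0$, with $\int x_*=0$, $\min x_*\ge-t/2$ and $\max x_*=t-3\eta$. It lies in the support of the law of $W$, because $B=x_*$ gives $N=0$. For a large fixed $C_2$, let

$$\mathcal T=\{\|W-x_*\|_\infty\le2\eta,\ |\zeta|\le C_2\},\qquad M(x)=\max_{J_0}x.$$

On $\mathcal T$, the first constraint met as $\zeta$ increases is the upper one on $J_0$. So $\zeta_+=t-M(W^*)$, $\zeta_+-\zeta_-\ge\eta$ and $\phi(\zeta_+)\ge c$ there.

The function $x\mapsto\mathbb P(\zeta_+-\zeta_-\ge x)$ is log-concave and positive at $\eta$, and hence Lipschitz near zero. The event $|\zeta_+-\zeta_-|\le CaL$ therefore contributes only $\tilde O(a^2)$ to $D_\omega(t)-D_{F_0}(t)$. Elsewhere, expand the normal probability of the interval to first order in its ends. Using the two Jensen inequalities and $\zeta_+^\omega\le t-M(W^*+Ng_\omega)$, we obtain

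$$\begin{aligned}D_{F_0}(t)-\mathrm E_\omega D_\omega(t)&\ge\mathrm E\big\{\phi(\zeta_+)(\zeta_+-\mathrm E_\omega\zeta_+^\omega)1(\zeta_+>\zeta_-)\big\}-\tilde O(a^2)\\&\ge c\,\mathrm E\big[1_{\mathcal T}\{\mathrm E_\omega M(W+Ng_\omega)-M(W)\}\big]-\tilde O(a^2).\end{aligned}\tag{A.14}$$

*Step 3: The gain in the maximum.* The variable $\xi_j=\sqrt w\int\gamma_j'dB$ is standard normal. It is independent of $N$, $\zeta$ and $W^j=W-\xi_j\sqrt w\gamma_j$. Define the convex function $M_j(x)=M(W^j+x\sqrt w\gamma_j)$. Let $M_j^{\rm out}$ be the maximum of $W$ on $J_0$ outside cell $j$, and put $s=a|N|/\sqrt w$.

The events $\{M_j(\xi_j)>M_j^{\rm out}\}$ are disjoint. Jensen's inequality over all signs but one therefore gives

$$\mathrm E_\omega M(W+Ng_\omega)-M(W)\ge\frac12\sum_j1\{M_j(\xi_j)>M_j^{\rm out}\}\int(s-|x-\xi_j|)_+\,M_j''(dx).\tag{A.15}$$

Let $\mathcal E_j$ be the event, independent of $\xi_j$, that

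$$\|W^j-x_*\|_\infty\le\tfrac32\eta,\quad|\zeta|\le C_2,\quad C_2^{-1}\le|N|\le C_2,\quad M(W^j)-\inf_{\text{cell }j}W^j\le C_2\sqrt w.$$

The function $\gamma$ takes both signs. So on $\mathcal E_j$ we have $M_j(\pm C_3)\ge M_j(0)+\sqrt w$ for a large constant $C_3$, and hence $M_j''([-C_3,C_3])\ge c\sqrt w$.

The set $\{M_j=M_j^{\rm out}\}$ is an interval, and $M_j''$ vanishes in its interior. Every point in the support of $M_j''$ is thus the end of an open half-line on which $M_j>M_j^{\rm out}$. Moreover, $\mathcal E_j$ and $|\xi_j|\le C_3+1$ imply $\mathcal T$ for large $n$. Integrating (A.15) over $\xi_j$ in this range shows that the expectation in (A.14) is at least

$$c\sum_j\mathrm E\big(1_{\mathcal E_j}s^2\sqrt w\big)\ge ca^2w^{-1/2}\sum_j\mathbb P(\mathcal E_j).$$

It remains to bound the last sum below. On $J_0$, the increments of $W$ are those of $B$, whose law is absolutely continuous with respect to that of Brownian increments. Brownian motion rescaled around its maximum converges to a two-sided Bessel process (Asmussen et al., 1995). The oscillation of $W$ on the cell $j^*$ containing its maximum over $J_0$ is therefore $O_p(\sqrt w)$. Integration by parts then gives $\xi_{j^*}=O_p(1)$. Since $\mathbb P(\|W-x_*\|_\infty\le\eta)>0$ and $N\ne0$ almost surely, we can choose $C_2$ so that

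$$\sum_j\mathbb P(\mathcal E_j)\ge\mathbb P(\mathcal E_{j^*})\ge c$$

for all large $n$. This proves (A.13), and with it the theorem. □
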